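# Hard in the Middle: Worst-Case Exponential Lower Bounds Along a Wasserstein Curriculum for Solver-Free Operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein Data Synthesis Pipeline (WaSP) trains a neural operator along a transport path from manufactured inputs to target inputs, and its analysis passes accuracy from each stage to the next. We show that accuracy along the path can cost exponentially more than accuracy at its endpoints. Consider the periodic one-dimensional Allen–Cahn equation with diffusivity below one, a long horizon $T$, and any law of smooth initial states. We construct a smooth manufactured prior with one random parameter besides the initial state. An affine operator is exact at the start of the path. Yet at every path parameter in $[\varepsilon,1-\varepsilon]$, every $e^{cT}$-Lipschitz surrogate and every depth-$d$ ReLU network of width at most $e^{cT/d}/4$ has mean error at least $1-\varepsilon$, on a scale where the stable phases have norm one. With the parameter frozen, such surrogates need $e^{\Omega(T)}$ stages to stay accurate along the path. The Lipschitz and stage bounds are sharp up to the constant in the exponent. The proof shows that, on antiperiodic states, an additive force can make the equation approximate any orientation-preserving embedding of a planar disc, simultaneously for a whole range of force amplitudes. The bounds concern worst-case priors and intermediate stages, not the final error of WaSP.

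## 1 Introduction

Neural operators approximate the solution maps of partial differential equations (Kovachki et al., 2023). Their training pairs usually come from a numerical solver. Manufactured data avoid the solver: one chooses a field and computes the input for which that field is the solution (Hasani and Ward, 2024). The resulting inputs, however, need not resemble the inputs of interest.

Liu et al. (2026) address this mismatch with WaSP. They join the manufactured and target input distributions by a Wasserstein geodesic and retrain the surrogate at successive points of it. Under Lipschitz and local generalization assumptions, they bound the final error in terms of the training errors and step lengths. They view the path as a curriculum from easy problems to hard ones. They also replace a worst-case Lipschitz constant, which can be exponentially large, by an average along the path.

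This suggests a stronger theorem: if both endpoints are easy, then polynomially many surrogates of polynomial size should be able to follow the path. The Allen–Cahn equation is the most favorable of their three benchmarks for such a theorem. It obeys a comparison principle, it is a gradient flow when unforced, and its transport path only scales down the force.

**Our Contribution.** We prove that no such theorem holds for general smooth priors and surrogates of bounded depth or polynomial Lipschitz constant. The setting is the periodic Allen–Cahn equation with any diffusivity in $(0,1)$.

First, there is a prior for which an affine operator is exact at $s=0$, while every distribution with $s\in[\varepsilon,1-\varepsilon]$ requires complexity $e^{\Omega(T)}$ (Theorem 2). This holds even when the target solution is a constant. The error is measured on average over each intermediate distribution.

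Second, there is a path of point masses on which surrogates of complexity $e^{cT}$ need $e^{\Omega(T)}$ stages, if each is to remain accurate across its own step (Theorem 3).

Both results rest on a statement about the equation itself. On antiperiodic states, a single additive force can approximate prescribed planar dynamics in $C^1$, and it continues to do so when multiplied by any factor in $[\delta,1]$ (Theorem 5). Annealing such a force by a factor of one hundred can leave uniformly hyperbolic chaos essentially unchanged.

Finally, we determine how much randomization the example withstands. After a random constant shift of size $\theta$, the worst-case complexity on bounded inputs is $\min\{e^T,1/\theta\}^{\Theta(1)}$ (Theorem 6).

**Paper Organization.** Section 2 fixes the setting, and Section 3 states the lower bounds. Section 4 explains the construction and the effect of random shifts. Section 5 discusses the scope of the results, Section 6 reviews related work, and Section 7 concludes. The appendix contains the proofs.

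## 2 Preliminaries

This section defines the equation, the transport path, and the surrogates to which the bounds apply.

### 2.1 PDE Setting and Notation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and fix $\kappa\in(0,1)$. Liu et al. use $\kappa=0.01$. We study

$$
\partial_tu=Lu-u^3+f,\qquad L=\kappa\partial_x^2+1,\qquad u(0)=u_0, \tag{1}
$$

on $[0,T]\times\mathbb T$. An input is a continuous pair $v=(u_0,f)$, with norm $\|v\|_\infty=\max\{\|u_0\|_\infty,\|f\|_\infty\}$, and $\mathcal G(v)$ is its mild solution. The residual of a smooth field $w$ is $\mathcal R(w)=\partial_tw-Lw+w^3$.

Solutions are measured in the root-mean-square norm $\|\cdot\|$ on $[0,T]\times\mathbb T$, so the stable phases $\pm1$ have norm one. The error of a surrogate $\widehat{\mathcal G}$ on an input distribution $\nu$ is

$$
\operatorname{err}(\widehat{\mathcal G};\nu)=\mathbb E_{v\sim\nu}\|\widehat{\mathcal G}(v)-\mathcal G(v)\|.
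$$

By the comparison principle, $\mathcal G$ preserves pointwise order, and two solutions satisfy

$$
\|u(t)-\tilde u(t)\|_\infty\le e^{t-t_0}\big(\|u(t_0)-\tilde u(t_0)\|_\infty+\|f-\tilde f\|_\infty\big),\qquad t\ge t_0. \tag{2}
$$

In particular, $\mathcal G$ is $2e^T$-Lipschitz.

### 2.2 The Transport Path

The target $\nu_1$ is the law of $(u_0,0)$, where $u_0$ has a given law $\mathsf P$ on smooth functions. A manufactured prior is the law of a smooth field $w$ with $w(0)\sim\mathsf P$. Every coupling with the target must send the force to zero, and the optimal one moves nothing else. The McCann interpolation is therefore

$$
\nu_s=\operatorname{Law}\big(w(0),\,(1-s)\mathcal R(w)\big),\qquad 0\le s\le1. \tag{3}
$$

This is the path that Liu et al. use for Allen–Cahn.

### 2.3 Surrogate Complexity

**Definition 1 (Complexity).** A surrogate has *complexity at most* $K\ge1$ if one of the following holds.

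1. It is $K$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|$.
2. It is a ReLU network with $d$ hidden layers of at most $W$ scalar units, and $(3W+1)^d\le K$. The weights, skip connections, and affine input and output maps are arbitrary.

The second class contains discretized Fourier neural operators with ReLU activations and no normalization layers. There $W$ is the number of channels times the number of grid points. We place no restriction on training, so a surrogate may even use exact solver labels.

## 3 Failure Modes of the Wasserstein Curriculum

We give one obstruction for the size of the surrogate and one for the number of stages. Throughout, $\varepsilon\in(0,1/4)$ and $\mathsf P$ are fixed, and $c>0$ depends only on $\kappa$ and $\varepsilon$.

### 3.1 Exponential Complexity at Intermediate Stages

Fix a smooth cutoff $\chi(t)$ with $\chi(0)=1$ and $\chi(t)=0$ for $t\ge1$. Our priors have the form

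$$
w=\chi(t)u_0+\bar w+\xi\phi,\qquad u_0\sim\mathsf P,\quad \xi\sim\operatorname{Unif}[0,1], \tag{4}
$$

where $u_0$ and $\xi$ are independent, and $\bar w,\phi$ are deterministic fields that vanish at $t=0$.

**Theorem 2 (Hard intermediate distributions).** *For every sufficiently large $T$ there are smooth fields $\bar w,\phi$, with each derivative bounded independently of $T$, for which the path (3) of the prior (4) has the following properties.*

1. *An affine operator, with Lipschitz constant independent of $T$, has zero error on $\nu_0$.*
2. *For every $s\in[\varepsilon,1-\varepsilon]$ and every surrogate of complexity at most $e^{cT}$,*
$$
\operatorname{err}(\widehat{\mathcal G};\nu_s)\ge1-\varepsilon .
$$

The theorem applies to smooth Gaussian initial laws, such as the one in the benchmark. It also applies to $u_0\equiv1$, whose target solution is the constant $1$. In that case both endpoints are solved exactly by affine operators. Since $\mathcal G$ itself has complexity at most $2e^T$, only the constant $c$ can be improved.

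### 3.2 Exponentially Many Stages

One might hope that the path is easy to follow whenever each of its distributions is easy to fit. The same fields rule this out.

**Theorem 3 (Exponentially short generalization range).** *The fields in Theorem 2 can be chosen so that the following also holds. Freeze $\xi$ in (4) at any value in $[0,1]$. For every interval $J\subset[\varepsilon,1-\varepsilon]$ with $|J|\ge e^{-cT}$ and every surrogate of complexity at most $e^{cT}$,*

$$
\frac1{|J|}\int_J\operatorname{err}(\widehat{\mathcal G};\nu_s)\,ds\ge1-\varepsilon .
$$

*Consequently, suppose that $0=s_0\le\dots\le s_N=1$ and that, for each $n<N$, a surrogate of complexity at most $e^{cT}$ has error at most $1/2$ on every $\nu_s$ with $s\in[s_n,s_{n+1}]$. Then $N\ge e^{cT}/2$.*

For $u_0\equiv1$, every $\nu_s$ in Theorem 3 is a point mass, so a constant surrogate fits it exactly. By (2), $O(e^T)$ equally spaced constant surrogates follow this path. The stage count is thus $e^{\Theta(T)}$.

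### 3.3 Consequences for Error Propagation

Liu et al. (2026, Section 4.2) advance from one stage to the next through the inequality

$$
\operatorname{err}(\mathcal G^n;\nu_{s_{n+1}})\le\epsilon_n+C_nW_1(\nu_{s_{n+1}},\hat\nu_n)^{1+\eta}. \tag{5}
$$

Here $\mathcal G^n$ is the current surrogate, $\hat\nu_n$ is its training distribution, and $\epsilon_n$ is its training error. Their bound becomes small by making the right side small at every stage.

For the prior of Theorem 2 and surrogates of complexity at most $e^{cT}$, any valid instance of (5) with $s_{n+1}\in[\varepsilon,1-\varepsilon]$ has right side at least $1-\varepsilon$. Refining or adapting the schedule does not change this. The same conclusion applies to their pathwise transfer bound, and to every solution norm that dominates ours.

**Remark 4 (The training losses need not detect the failure).** Take $u_0\equiv1$ and fix $s\in[\varepsilon,1-\varepsilon]$. The parameter $\xi$ is a uniformly Lipschitz affine function of the input (Theorem 11). Divide $[0,1]$ into $m$ equal cells and return the exact solution for the center of the current cell. Join adjacent cells by linear ramps of total length $1/m$. This surrogate is $O(m^2)$-Lipschitz, uniformly in $T$.

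Off the ramps, its residual is $O(1/m)$ and it reproduces its own synthesized pairs exactly. On the ramps, both discrepancies are bounded. Both mean-square WaSP losses are therefore $O(1/m)$, while the solution error is at least $1-\varepsilon$ for large $T$.

## 4 The Mechanism and Its Robustness

### 4.1 Planar Dynamics from an Additive Force

Let $X=\{u\in C(\mathbb T):u(x+\pi)=-u(x)\}$ be the space of antiperiodic states. It is invariant under (1) when $f(t)\in X$. Identify $E=\operatorname{span}\{\cos x,\sin x\}$ with $\mathbb R^2$, and let $\Pi:X\to E$ be the Fourier projection.

**Theorem 5 (Planar dynamics independent of the force amplitude).** *Let $P:\mathbb D\to E$ be a smooth orientation-preserving embedding of a closed disc $\mathbb D\subset E$, and let $\delta,\gamma\in(0,1)$. For every sufficiently small $\rho>0$ there are $\tau>0$ and an antiperiodic force $f\in C_c^\infty((0,\tau)\times\mathbb T)$ with the following property. If $\Phi_\sigma$ is the time-$\tau$ map of (1) with force $\sigma f$, then the maps*

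$$
(\sigma,z)\mapsto\rho^{-1}\Phi_\sigma(\rho z)\qquad\text{and}\qquad(\sigma,z)\mapsto P(\Pi z)
$$

*are $\gamma$-close in $C^1$ on $[\delta,1]\times\{z\in X:\Pi z\in\mathbb D,\ \|z-\Pi z\|_\infty\le1\}$.*

The proof starts with a short pulse, which adds $\sigma g$ to the state. The cubic term converts large pulses into additions of $\sigma^3g,\sigma^5g,\dots$, and combinations of these approximate the addition of $g$ itself. Further pulses multiply the state by a prescribed function, and the unforced flow amplifies its component in $E$. Together these operations implement a deep network of width two, and such networks are dense among the embeddings in the theorem.

### 4.2 The High-Level Design of the Prior

The force has four parts.

1. A *reset* erases the initial state.
2. A *seed* makes an excursion that depends on $\xi$. It leaves no trace of $\xi$ at $s=0$, but it does at intermediate $s$.
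3. A *stretching* block, repeated $n\asymp T$ times, follows a Plykin attractor.
4. A *readout* sends the result to one of the phases $\pm1$, where it remains for most of the horizon.

A horseshoe would produce oscillations only near a Cantor set. An attractor stretches the entire seeded curve, which is why the lower bound holds on average.

### 4.3 Random Shifts

The comparison principle limits how robust any such example can be. Let $\mathbf 1$ be the input whose two components are identically one. For $0<\theta\le1$, let $\nu^\theta$ be the law of $v+\zeta\mathbf 1$, where $v\sim\nu$ and $\zeta\sim\operatorname{Unif}[-\theta,\theta]$ are independent.

**Theorem 6 (Complexity after a random shift).**

1. *If $\nu$ is supported on $\{\|v\|_\infty\le A\}$, some surrogate with Lipschitz constant at most $\min\{2e^T,\,4(A+2)^3\varepsilon^{-2}\theta^{-1}\}$ has error at most $\varepsilon$ on $\nu^\theta$.*
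2. *There is $A=A(\kappa,\varepsilon)$ with the following property. Whenever $\min\{e^T,1/\theta\}$ is sufficiently large, there is a prior (4), depending on $T$ and $\theta$, with $u_0\equiv1$ and inputs bounded by $A$, such that*
$$
\operatorname{err}(\widehat{\mathcal G};\nu_s^\theta)\ge1-\varepsilon
$$
*for every $s\in[\varepsilon,1-\varepsilon]$ and every surrogate of complexity at most $\min\{e^T,1/\theta\}^c$.*

Thus, in the worst case, shifts of inverse-polynomial size in $T$ are necessary and sufficient for polynomial complexity on $[\varepsilon,1-\varepsilon]$.

## 5 Discussion

The results limit analyses that require accuracy along the path. They do not show that the final WaSP operator is inaccurate. A schedule may skip the hard interval, or cross it with small losses as in Remark 4, and still learn the target. For our priors, such a success cannot be explained by small solution errors passing from stage to stage.

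The priors are adversarial. Their amplitudes are independent of $T$ but may be very large, and $c$ is not explicit. Nothing here contradicts the experiments of Liu et al. at $T=5$. Networks with smooth activations or normalization layers are covered only through their Lipschitz constants. We prove nothing for the Kuramoto–Sivashinsky or Ginzburg–Landau benchmarks.

## 6 Related Work

**Transport Curricula.** Wasserstein geodesics guide gradual domain adaptation (He et al., 2024) and have been used to study curricula on synthetic tasks (Shin and Alvarez-Melis, 2026). In generative modeling, Dogariu and Bruna (2026) show that the diffusion path can require wide shallow networks. Theorem 3 is in the spirit of Klee and Minty (1972): a natural path-following rule takes exponentially many steps on an easy problem.

**Lower Bounds for Neural Operators.** Lanthaler and Stuart (2023) prove lower bounds for classes of operators defined by regularity. Schaeffer (2026) studies network approximation and complexity for semilinear equations, including Allen–Cahn. Our bounds compare different points of one transport path for one fixed equation. Counting oscillations of a network is due to Telgarsky (2016), and Chatziafratis et al. (2020) relate it to chaotic maps. The upper bound in Theorem 6 uses the familiar principle that monotone functions have small average sensitivity (Bshouty and Tamon, 1996).

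**Parabolic Dynamics on the Circle.** Autonomous scalar equations on the circle satisfy a Poincaré–Bendixson theorem (Fiedler and Mallet-Paret, 1989). The closest predecessor of Theorem 5 is due to Sandstede and Fiedler (1992). They embed time-periodic planar vector fields by designing a nonlinearity $F(t,x,u,u_x)$, and we follow them in using the first harmonics. In Theorem 5 the nonlinearity is fixed, only an additive force is chosen, and the same force works throughout $[\delta,1]$. Lu et al. (2013) obtain strange attractors by periodically forcing parabolic equations near a Hopf bifurcation.

**Geometric Control.** Our use of limits of controls follows Jurdjevic and Kupka (1985) and Agrachev and Sarychev (2005). The first two scalings in Lemma 7 appear in Glatt-Holtz et al. (2018). Compensating an unknown amplitude by polynomial approximation comes from ensemble control (Li and Khaneja, 2009). Generating diffeomorphisms by brackets is also classical; see Agrachev and Caponigro (2009).

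## 7 Conclusion

For the forced Allen–Cahn equation, a Wasserstein geodesic between two affinely solvable problems can spend almost all of its length on problems of exponential complexity. A polynomial guarantee for following the path must therefore restrict the prior, change the path, or allow deep surrogates with large Lipschitz constants. It remains open whether natural stationary priors produce the same obstruction for equations without a comparison principle.

---

The appendix has three parts.

- Appendix A proves Theorem 5.
- Appendix B constructs the prior.
- Appendix C deduces Theorems 2, 3, and 6.

## Appendix A. Proof of Theorem 5

### A.1 Notation and Auxiliary Definitions

Put $Z=C(\mathbb T)$, $\Sigma=[\delta,1]$, and $\lambda=1-\kappa>0$. Let $S_t$ be the unforced flow.

A *block* is a smooth force on a finite time interval that vanishes near both ends. Blocks are antiperiodic unless stated otherwise. The *flow family* of a block $f$ is the end-time map $(\sigma,u)\mapsto\Phi_\sigma(u)$ of (1) with force $\sigma f$. Flow families are smooth, their derivatives are bounded on bounded sets, and they are closed under composition at equal $\sigma$.

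For $Y\in\{Z,X\}$, give the $C^1$ maps $\Sigma\times Y\to Y$ the topology of uniform convergence of $\Phi$, $\partial_\sigma\Phi$, and $D_u\Phi[h]$ on compact sets of $(\sigma,u,h)$. A map is *attainable on $Y$* if it lies in the closure of the flow families. By the chain rule, composition is separately continuous. The attainable maps therefore form a closed semigroup containing every $S_t$. A map attainable on $Z$ restricts to one attainable on $X$.

Comparison gives $|S_tu|\le(1-e^{-2t})^{-1/2}$ and $\|DS_t(u)\|\le e^t$. By parabolic smoothing on $[1/2,1]$, the sets $\{S_1u\}$ and $\{DS_1(u)h\}$, with $u\in Y$ and $\|h\|_\infty\le1$, are precompact. This gives:

**(U)** *If $\Theta$ is attainable on $Y$, then $\Theta\circ S_1$ is a limit of flow families in the uniform $C^1$ norm on $\Sigma\times Y$.*

We also use the following short-time limit. Consider

$$
\partial_rz=\alpha_A\partial_x^2z+F_A(r,\sigma,x,z),\qquad 0\le r\le1,
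$$

where $\alpha_A\downarrow0$ as $A\to\infty$ and $F_A$ is cubic in $z$ with smooth coefficients. Suppose these coefficients and their $\sigma$-derivatives converge uniformly to those of a function $F$ that is affine in $z$. Then the time-one maps converge, in the topology above, to that of the pointwise equation $\partial_rz=F$. Indeed, the heat operators tend to the identity uniformly on compact subsets of $Z$. Duhamel's formula and Gronwall's inequality then apply to the equation and to its linearization.

### A.2 Auxiliary Results

**Lemma 7 (Translations and multipliers).** *The following maps are attainable on $Z$:*

1. *$u\mapsto u+g$, for every smooth $g\in X$;*
2. *$u\mapsto mu$, for every smooth $\pi$-periodic $m$ with $0<m<1$.*

*If blocks need not be antiperiodic, the symmetry conditions on $g$ and $m$ can be dropped.*

*Proof.* **Step 1. Pulses.** Let $b\in C_c^\infty(0,1)$ have integral one. Apply the block $Ab(At)g$ and use the time $r=At$. The short-time limit shows that $u\mapsto u+\sigma g$ is attainable.

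**Step 2. Removing the amplitude.** Let $\mathcal P$ consist of the smooth antiperiodic $p(\sigma,x)$ for which $u\mapsto u+ap$ is attainable for every real $a$. This is a vector space containing every $\sigma g$. For $p\in\mathcal P$, the attainable map $u\mapsto S_{A^{-3}}(u+Ap)-Ap$ is the time-one map of

$$
\partial_rz=A^{-3}\big[L(Ap+z)-(Ap+z)^3\big].
$$

It converges to $u\mapsto u-p^3$. Applying this to multiples of $p$ gives $p^3\in\mathcal P$. By polarization, $\mathcal P$ is closed under triple products. The identity

$$
\sigma^2p=(\sigma\cos x)^2p+(\sigma\sin x)^2p
$$

now gives $\sigma^{2j+1}g\in\mathcal P$ for all $j\ge0$. Odd polynomials are dense in $C^1(\Sigma)$, which proves part 1.

**Step 3. Multipliers.** For smooth $g\in X$, the function $a(r)=g(1+2rg^2)^{-1/2}$ solves $\partial_ra=-a^3$. By part 1, the map $u\mapsto S_{A^{-2}}(u+Ag)-Aa(1)$ is attainable. It is the time-one map of

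$$
\partial_rz=-3a^2z+A^{-1}(La-3az^2)+A^{-2}(Lz-z^3).
$$

Its limit is multiplication by $\exp(-3\int_0^1a^2\,dr)=(1+2g^2)^{-3/2}$.

Given $m$, put $V=-\frac23\log m>0$ and

$$
g_1=\cos x\left(\frac{e^{V\cos^2x}-1}{2\cos^2x}\right)^{1/2},\qquad
g_2=\sin x\left(\frac{e^{V\sin^2x}-1}{2\sin^2x}\right)^{1/2}.
$$

Both quotients extend to smooth positive functions, so $g_1,g_2$ are smooth elements of $X$. The product of their multipliers is $e^{-3V/2}=m$. The same three steps apply without the symmetry conditions. ∎

**Lemma 8 (Amplification).** *There is a smooth map $\Gamma:E\to X$ such that $S_t(e^{-\lambda t}u)\to\Gamma(\Pi u)$ in $C^1$ on bounded subsets of $X$ as $t\to\infty$. Moreover, $\Gamma(y)=y+O(|y|^3)$ and*

$$
\Xi(y):=\Pi\Gamma(y)=y-\frac3{8\lambda}|y|^2y+O(|y|^5). \tag{6}
$$

*Proof.* Only odd modes occur in $X$, so $\|e^{t(L-\lambda)}-\Pi\|\le Ce^{-8\kappa t}$ on $X$. Consider Borel functions $a:(-\infty,0]\to X$ with finite norm $\sup_re^{-\lambda r/2}\|a(r)\|_\infty$. On this Banach space,

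$$
\mathcal Q(a)(r)=\int_{-\infty}^re^{(r-r')L}a(r')^3\,dr'
$$

is a bounded cubic map. Hence $\mathrm{Id}+\mathcal Q$ has a smooth inverse near zero. The linear maps

$$
(B_tu)(r)=\mathbf 1_{\{r\ge-t\}}\,e^{\lambda r}e^{(t+r)(L-\lambda)}u
$$

converge in operator norm to $(B_\infty u)(r)=e^{\lambda r}\Pi u$.

For small $u$, Picard iteration shows that $(\mathrm{Id}+\mathcal Q)^{-1}B_tu$ vanishes before time $-t$. After that time it is the mild solution starting from $e^{-\lambda t}u$. Evaluation at $r=0$ proves the convergence near $u=0$. A general bounded set is handled by writing $S_t=S_{t_0}\circ S_{t-t_0}$ with $t_0$ large and fixed.

Finally, $\Gamma(y)=y-\mathcal Q(B_\infty y)(0)+O(|y|^5)$. Since $\Pi(y^3)=\frac34|y|^2y$ and $\int_{-\infty}^0e^{2\lambda r}dr=1/(2\lambda)$, we obtain (6). ∎

A *planar network* is a map $A_k\circ\Xi\circ\dots\circ\Xi\circ A_0$, where the $A_i$ are affine maps of $E$ with positive determinant. Planar networks are closed under composition.

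**Lemma 9 (Implementing networks).** *For every planar network $F$, the map $\Gamma\circ F\circ\Pi$ is attainable on $X$.*

*Proof.* Call a bounded linear map $B:X\to E$ *admissible* if $u\mapsto\Gamma(aBu+b)$ is attainable for all $a>0$ and $b\in E$.

Let $m$ be smooth, positive, and $\pi$-periodic. By Lemma 7, $u\mapsto S_t(e^{-\lambda t}(amu+b))$ is attainable for large $t$. By Lemma 8, $u\mapsto\Pi(mu)$ is therefore admissible. Admissible maps are closed under composition, because

$$
\Gamma\big(ar^{-1}B'\,\Gamma(rBu)+b\big)\longrightarrow\Gamma(aB'Bu+b)\qquad(r\downarrow0).
$$

Thus $\Pi m\Pi$ is admissible. For $m=1+\beta\cos2(x-\alpha)$ with $|\beta|<1$, its restriction to $E$ has eigenvalues $1\pm\beta/2$, with eigenvectors $\cos(x-\alpha)$ and $\sin(x-\alpha)$.

Positive multiples of powers of these matrices give every positive definite matrix. Products of positive definite matrices form a group. This group is $GL_2^+(\mathbb R)$, since symmetric matrices generate $\mathfrak{gl}_2$ as a Lie algebra. Hence $\Gamma\circ A\circ\Pi$ is attainable for every affine $A$ of positive determinant. Composing these maps proves the lemma. ∎

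**Lemma 10 (Density).** *Every smooth orientation-preserving embedding of a closed disc into $E$ is a $C^1$ limit of planar networks.*

*Proof.* **Step 1. A cone of vector fields.** Let $\mathcal K$ consist of the smooth vector fields $V$ such that, on every compact set, the $C^1$ distance from $\mathrm{Id}+hV$ to the planar networks is $o(h)$ as $h\downarrow0$.

Composition shows that $\mathcal K$ is a convex cone. It is closed under local $C^1$ limits and under orientation-preserving affine changes of variables. By Euler's method, the forward flows of its members are $C^1$ limits of networks on compact subsets of their domains. The commutator of two flows at time $\sqrt h$ then shows that $\mathcal L=\mathcal K\cap(-\mathcal K)$ is a Lie algebra. It contains all affine fields.

By (6), the networks $r^{-1}\Xi(ry)$ give $-|y|^2y\in\mathcal K$. Translate this field by $\pm Re_1$, subtract its affine part, divide by $R$, and let $R\to\infty$. We obtain

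$$
V_0=(3y_1^2+y_2^2)\partial_1+2y_1y_2\partial_2\in\mathcal L.
$$

**Step 2. Brackets.** We have

$$
[y_2\partial_2,V_0]=2y_2^2\partial_1,\qquad
\big[y_1\partial_2,[y_1\partial_2,y_2^2\partial_1]\big]=2y_1^2\partial_1-4y_1y_2\partial_2 .
$$

A linear combination of these fields and $V_0$ is $y_1^2\partial_1$. Rotation gives $y_2^2\partial_2\in\mathcal L$. For $k\ge1$,

$$
\begin{aligned}
{[y_1^2\partial_1,\,y_1^k\partial_2]}&=ky_1^{k+1}\partial_2,\\
[y_1^{k-1}\partial_2,\,y_2^2\partial_2]&=2y_1^{k-1}y_2\partial_2,\\
[y_1^k\partial_2,\,y_2\partial_1]&=y_1^k\partial_1-ky_1^{k-1}y_2\partial_2 .
\end{aligned}
$$

Hence $\mathcal L$ contains every $y_1^k\partial_1$ and $y_1^k\partial_2$. Their rotations span the polynomial fields, so by density $\mathcal L$ contains all smooth fields.

**Step 3. Isotopy.** After affine changes, the disc is centered at zero and the embedding satisfies $P(0)=0$ and $DP(0)=I$. The maps $P(ty)/t$ form a smooth isotopy from the identity to $P$. By isotopy extension, it is generated by a smooth time-dependent field. Its flow is a $C^1$ limit of compositions of autonomous flows, to which Step 1 applies. ∎

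### A.3 Proof of Theorem 5

Choose a planar network $F$ sufficiently close to $P$ in $C^1(\mathbb D)$. By Lemma 9,

$$
\Theta(u)=\Gamma\big(\rho F(e^{-\lambda}\Pi u/\rho)\big)
$$

is attainable on $X$. As $\rho\to0$, we have $\rho^{-1}\Pi S_1(\rho z)\to e^\lambda\Pi z$ in $C^1$ on bounded sets. Hence $\rho^{-1}\Theta(S_1(\rho z))\to F(\Pi z)$ in the same sense. Fix any sufficiently small $\rho$ and apply (U). ∎

## Appendix B. Construction of the Prior

### B.1 Formal Statement

Put $Q=[\varepsilon,1-\varepsilon]\times[0,1]$. For $w$ as in (4), write $v_{s,\xi}=(u_0,(1-s)\mathcal R(w))$.

**Theorem 11 (Oscillating phases).** *There is $C=C(\kappa,\varepsilon)$ such that the following holds for every sufficiently large $n$. There are smooth fields $\bar w,\phi$ on $[0,\infty)\times\mathbb T$, vanishing at $t=0$ and with each derivative bounded independently of $n$, and disjoint closed sets $\Omega_\pm\subset Q$, such that:*

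1. *One $C$-Lipschitz affine functional recovers $\xi$ from $\mathcal R(w)|_{t\le Cn}$, for all $u_0$ and $\xi$.*
2. *Every axis-parallel segment $J\subset Q$ satisfies $|J\cap\Omega_\pm|\ge(\frac12-\varepsilon)|J|-C2^{-n}$.*
3. *If $(s,\xi)\in\Omega_\pm$, $u_0$ is smooth, and $\|v-v_{s,\xi}\|_\infty\le e^{-Cn}$, then $|\mathcal G(v)(t,x)\mp1|\le\varepsilon$ for all $t\ge Cn$ and $x\in\mathbb T$.*

### B.2 Auxiliary Results

We use the following theorem of Plykin (1974); see also Katok and Hasselblatt (1995, Chapter 17).

*There is a smooth orientation-preserving embedding $P_0$ of a closed disc into its interior with a nonempty compact hyperbolic attractor $\Lambda$. Its stable and unstable bundles are one-dimensional, and it has arbitrarily small compact neighborhoods $D$ with $P_0(D)\subset\operatorname{int}D$.*

Extend the hyperbolic splitting continuously near $\Lambda$, and put $\mathcal C(y)=\{h:|h^{s}|\le|h^{u}|\}$. On $\Lambda$, high iterates map these cones into arbitrarily thin unstable cones. Moreover, $|DP_0^jh|\asymp\|DP_0^j\|\,|h|$ for $h\in\mathcal C(y)$, uniformly in $j$, and $\|DP_0^j\|\to\infty$ uniformly.

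We may therefore take an iterate $P=P_0^j$ and a small $D$ such that $P(D)\subset\operatorname{int}D$ and

$$
DP(y)h\in\operatorname{int}\mathcal C(P(y)),\qquad|DP(y)h|>2,\qquad|DP(y)h|^2>2\|DP(y)\| \tag{7}
$$

for all $y\in D$ and unit vectors $h\in\mathcal C(y)$. After a rigid motion, $0\in\Lambda$ and $e_1=\cos x$ is the unstable direction there. Fix $r_0>0$ so that $re_1\in\operatorname{int}D$ and $e_1\in\operatorname{int}\mathcal C(re_1)$ for $0\le r\le r_0$.

The next lemma turns a stretched curve into an almost balanced sequence of signs.

**Lemma 12 (Balanced signs).** *Given $C_0>0$, there are $\omega,M>0$ with the following property. Put $\psi(y)=y_2+\omega^{-1}\sin(\omega y_1)$. Every $C^2$ curve $y:J\to\mathbb R^2$ with $|y'|\ge V>0$ and $|y''|\le C_0|y'|^2$ satisfies*

$$
\big|\{r\in J:\pm\sin(M\psi(y(r)))\ge\varepsilon/2\}\big|\ge(\tfrac12-\varepsilon)|J|-1/V .
$$

*Proof.* The curvature and the arclength derivative of $\log|y'|$ are bounded by $C_0$. Cut the curve into arcs of length $\omega^{-3/4}\le1$, discarding a remainder of parameter length at most $1/V$. On each arc the speed varies by a factor $1+O(\omega^{-3/4})$. It therefore suffices to estimate proportions in arclength $l$.

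Consider an arc with initial unit direction $(a_1,a_2)$, and let $H(l)$ be the value of $\psi$ along it. Then

$$
H'(l)=a_2+a_1\cos(\omega a_1l+\mathrm{const})+O(\omega^{-1/2}).
$$

If $|a_1|\le1/2$, then $|H'|\ge1/4$ for large $\omega$. Otherwise the cosine runs through at least a constant times $\omega^{1/4}$ periods, and the condition $|H'|\le\omega^{-1/2}$ confines its value to an interval of length $O(\omega^{-1/2})$. In both cases, the exceptional set $\{|H'|\le\omega^{-1/2}\}$ has proportion $O(\omega^{-1/4})$. Fix $\omega$ so that this proportion and the variation of speed together cost at most $\varepsilon/2$.

Now divide the arc into equal pieces of length comparable to $M^{-3/4}$. On a piece not contained in the exceptional set, $MH$ is within $O_\omega(M^{-1/2})$ of an affine function whose increment is at least a constant times $M^{1/4}\omega^{-1/2}$. As $M\to\infty$, the proportion of such a piece on which $\pm\sin(MH)\ge\varepsilon/2$ tends uniformly to

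$$
\tfrac12-\tfrac1\pi\arcsin(\varepsilon/2)\ge\tfrac12-\tfrac\varepsilon4 .
$$

Choose $M$ large and sum over the pieces and arcs. ∎

### B.3 Proof of Theorem 11

Write $\sigma=1-s$ and take $\Sigma=[\varepsilon,1]$. The four blocks constructed below do not depend on $n$.

**Step 1. The stretching block.** On $X$ use the equivalent norm $\|h\|_*=\max\{|\Pi h|,\|h-\Pi h\|_\infty\}$. Put

$$
\widehat D=\{z\in X:\Pi z\in D,\ \|z-\Pi z\|_\infty\le1\}.
$$

Call a tangent vector $(\dot\sigma,h)$ at $(\sigma,z)\in\Sigma\times\widehat D$ *unstable* if

$$
0\ne\Pi h\in\mathcal C(\Pi z),\qquad\|h-\Pi h\|_\infty\le|\Pi h|,\qquad r_0|\dot\sigma|\le2|\Pi h| .
$$

Apply Theorem 5 to $P$, and write $\Psi_\sigma(z)=\rho^{-1}\Phi_\sigma(\rho z)$. The derivative of $(\sigma,z)\mapsto(\sigma,\Psi_\sigma(z))$ sends an unstable vector to $(\dot\sigma,h^+)$, where

$$
h^+=DP(\Pi z)\Pi h+O(\gamma)|\Pi h| .
$$

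The conditions in (7) are strict on a compact set. Hence, for small $\gamma$, this map preserves $\Sigma\times\widehat D$ and unstable vectors, and

$$
\|h^+\|_*\ge2\|h\|_*,\qquad\|h^+\|_*^2\ge2\|D_z\Psi_\sigma(z)\|\,\|h\|_*^2 . \tag{8}
$$

Such a block exists for every sufficiently small $\rho$. We fix $\rho$ in Step 3 and denote the duration of the block by $\tau$.

**Step 2. The reset block.** Apply (U) on $Z$ to multiplication by a small constant. For any $\gamma'\in(0,1/2]$, we obtain a flow family $R_\sigma$ of duration at least one and uniform $C^1$ norm at most $\gamma'$.

Each $R_\sigma$ is a contraction of $Z$ that preserves $X$. Its fixed point $u_*(\sigma)$ lies in $X$, is smooth in $\sigma$ and $x$, and satisfies $\|u_*\|_{C^1(\Sigma;Z)}=O(\gamma')$.

**Step 3. The seed block.** Choose $0\le b\in C_c^\infty(0,1)$ with $\int_0^1e^{\lambda(1-t)}b(t)\,dt=r_0$, and put $\phi=\rho\,b(t)\cos x$. Let $w^\circ$ solve (1) on $[0,1]$ with force $\phi$ and initial state $u_*(1)$. The seed block is

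$$
f_\xi=\mathcal R(w^\circ+\xi\phi)=\phi+\xi f^{(1)}+\xi^2f^{(2)}+\xi^3f^{(3)}, \tag{9}
$$

where

$$
f^{(1)}=\partial_t\phi-L\phi+3(w^\circ)^2\phi,\qquad f^{(2)}=3w^\circ\phi^2,\qquad f^{(3)}=\phi^3 .
$$

Let $\rho z_0(\sigma,\xi)$ be the state at time one under the force $\sigma f_\xi$, starting from $u_*(\sigma)$.

First replace $u_*$ by zero, and put $w_\xi=w^\circ+\xi\phi$. Then

$$
w_\xi=\rho B_\xi(t)\cos x+O(\rho^3),\qquad B_\xi(t)=\int_0^te^{\lambda(t-t')}b(t')\,dt'+\xi b(t).
$$

If $u$ is the solution with force $\sigma f_\xi$, the difference $q=u-\sigma w_\xi$ satisfies

$$
\partial_tq=Lq+\sigma w_\xi^3-(\sigma w_\xi+q)^3,\qquad q(0)=0.
$$

All these fields are smooth in $(\rho,\sigma,\xi)$ and odd in $\rho$. Since $\phi(1)=0$, we get, in $C^1$ with respect to $(\sigma,\xi)$,

$$
z_0=\sigma\rho^{-1}w^\circ(1)+\rho^2(\sigma-\sigma^3)\int_0^1B_\xi(t)^3\,e^{(1-t)L}\cos^3x\,dt+O(\rho^4).
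$$

The first term equals $\sigma r_0\cos x+O(\rho^2)$ and does not depend on $\xi$. Using $\cos^3x=\frac34\cos x+\frac14\cos3x$, we find

$$
\partial_\sigma z_0=r_0\cos x+O(\rho^2),\qquad
\partial_\xi z_0=\rho^2(a_1\cos x+a_3\cos3x)+O(\rho^4).
$$

Here $0\le a_3\le a_1/3$, because the third harmonic has the smaller growth rate. The coefficient $a_1$ has a positive lower bound for $\sigma\in[\varepsilon,1-\varepsilon]$ and $\xi\in[0,1]$.

Fix $\rho$ small. On this rectangle, $z_0\in\operatorname{int}\widehat D$, and both $(1,\partial_\sigma z_0)$ and $(0,\partial_\xi z_0)$ are unstable with strict inequalities. Now restore $u_*$ and fix $\gamma'$ so small that these properties persist.

**Step 4. Growth and distortion.** Put $z_{j+1}=\Psi_\sigma(z_j)$. Let primes denote derivatives along an axis-parallel segment of $Q$. By (8), $\|z_n'\|_*\ge2^n/C$.

Since $\sigma''=0$ and the tangent vectors are unstable,

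$$
z_{j+1}''=D_z\Psi_\sigma(z_j)z_j''+O(\|z_j'\|_*^2).
$$

The second inequality in (8) shows that $q_j=\|z_j''\|_*/\|z_j'\|_*^2$ satisfies $q_{j+1}\le q_j/2+C$. The initial value is bounded by compactness of $Q$. Hence $y_n=\Pi z_n$ satisfies

$$
|y_n'|\ge2^n/C,\qquad|y_n''|\le C_0|y_n'|^2,
$$

with $C_0$ independent of $n$. Choose $\psi$ and $M$ from Lemma 12, and define

$$
\Omega_\pm=\{(s,\xi)\in Q:\pm\sin(M\psi(y_n))\ge\varepsilon/2\}.
$$

This proves part 2.

**Step 5. The readout block.** For $\beta>0$, the map

$$
y\mapsto\big(\beta y_1+\sin(M\psi(y)),\ \psi(y)\big)
$$

is an orientation-preserving diffeomorphism of the plane. Take $\beta$ small. By Lemma 10, some planar network $F$ has first component within $\varepsilon/4$ of $\sin(M\psi)$ on $D$.

Let $m=(2+\cos x)/4$. For $y\in E$, the spatial mean of $my$ is $y_1/8$, so $e^{-t}e^{tL}(my)\to y_1/8$ uniformly in $x$ and on bounded sets of $y$. Choose $t_1$ such that $\pm e^{t_1L}(mF(y))\ge4$ whenever $y\in D$ and $\pm F_1(y)\ge\varepsilon/4$. For small $\rho_1>0$, linearization gives

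$$
\pm S_{t_1}\big(m\,\Gamma(\rho_1F(y))\big)\ge3\rho_1
$$

for the same $y$.

By Lemmas 7 and 9, the map $u\mapsto S_{t_1}(m\,\Gamma(\rho_1F(\Pi u/\rho)))$ is a limit of flow families, uniformly on compact subsets of $\Sigma\times X$. Here blocks need not be antiperiodic. By parabolic smoothing, all the states $\rho z_n$ with $n\ge1$ lie in one compact set. There is therefore a block, independent of $n$, that sends $\rho z_n$ to a state with $\pm u\ge2\rho_1$ whenever $(s,\xi)\in\Omega_\pm$.

**Step 6. Assembly.** Let $k=\lceil2(\tau+1)n\rceil$. Concatenate $k+1$ reset blocks, the seed block, $n$ stretching blocks, and the readout block. Set the force to zero afterwards.

Translate $\phi$ in time to the seed block. Extend $w^\circ$ to the solution of this entire forced problem with $\sigma=1$, $\xi=0$, and initial state $u_*(1)$. Put $\bar w=(1-\chi)w^\circ$. For $t\ge1$, the residual of (4) is exactly the concatenated force. Only four smooth blocks occur, so comparison and parabolic regularity bound each derivative of $\bar w$ independently of $n$.

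In (9), $f^{(1)}$ is not in the span of $f^{(2)}$ and $f^{(3)}$. Otherwise $\phi$ would solve a homogeneous linear parabolic equation with bounded coefficients and zero initial value, forcing $\phi=0$. Thus a bounded functional $\ell$ on the seed block satisfies $\ell(f^{(1)})=1$ and $\ell(f^{(2)})=\ell(f^{(3)})=0$. Then $\xi=\ell(\mathcal R(w)-\phi)$, which proves part 1.

For part 3, suppose $\|v-v_{s,\xi}\|_\infty\le\theta\le e^{-(\tau+1)n}$. Whatever the state is after the first reset, the second brings it within a fixed distance of $u_*(\sigma)$. By (2), each later reset at least halves this distance, up to an additive $C\theta$. The seed therefore begins within $C(2^{-k}+\theta)$ of $u_*(\sigma)$.

By (2) again, the deviation from the reference trajectory at the end of the readout is at most

$$
Ce^{n\tau}(2^{-k}+\theta)\le2Ce^{-n}\le\rho_1
$$

for large $n$. At this time $\rho_1\le\pm u\le C$, and the remaining force is at most $\theta$ in absolute value. Comparison with the equations $\dot a=a-a^3+\theta$ and $\dot a=a-a^3-\theta$ gives $|u\mp1|\le\varepsilon$ after a bounded further time. The total elapsed time is $O(n)$. Enlarging $C$ completes the proof. ∎

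## Appendix C. Proofs of Theorems 2, 3, and 6

### C.1 Proof of the Lower Bounds

Apply Theorem 11 with $\varepsilon'=\varepsilon/8$ in place of $\varepsilon$, and let $C$ be its constant. Take $n=\lfloor\varepsilon'T/C\rfloor$. Recovering $\xi$ by part 1 and substituting it into (4) gives the affine operator in Theorem 2.

**Step 1. Variation of the surrogate.** Choose a $C^2$ ball of initial states with $\mathsf P$-probability at least $1-\varepsilon'$, and fix $u_0$ in it. Let $J$ be an axis-parallel segment in the parameter rectangle. Along $J$, the input is a polynomial curve of degree at most three whose speed is bounded independently of $T$.

For a surrogate of complexity at most $K$, let $a:J\to[-1,1]$ be the mean of its output over $[\varepsilon'T,T]\times\mathbb T$, clipped to $[-1,1]$. Then

$$
\operatorname{Var}_J(a)\le C_1K,
$$

where $\operatorname{Var}$ denotes total variation and $C_1$ is independent of $T$. For Lipschitz surrogates this follows from the speed bound. For a ReLU network, each unit adds at most three breakpoints to each existing cubic piece. The output mean therefore has at most $(3W+1)^d\le K$ cubic pieces, and each has clipped variation at most six.

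**Step 2. Level sets.** We have

$$
\begin{aligned}
I&:=\int_{J\cap\Omega_+}(1-a)+\int_{J\cap\Omega_-}(1+a)\\
&=\int_{-1}^1\Big(|J\cap\Omega_+\cap\{a<l\}|+|J\cap\Omega_-\cap\{a>l\}|\Big)\,dl .
\end{aligned}
$$

Let $p(l)$ be the number of points of $J$ at which $a=l$. The Banach indicatrix formula gives $\int p(l)\,dl=\operatorname{Var}_J(a)$.

When $p(l)$ is finite, these points divide $J$ into at most $p(l)+1$ intervals, and $a-l$ has one sign on each. By part 2 of Theorem 11, the integrand is at least

$$
(\tfrac12-\varepsilon')|J|-C2^{-n}(p(l)+1).
$$

Hence $I\ge(1-2\varepsilon')|J|-C_2K2^{-n}$.

**Step 3. Prediction error.** Since $Cn\le\varepsilon'T$, part 3 of Theorem 11 gives

$$
\|\widehat{\mathcal G}(v_{s,\xi})-\mathcal G(v_{s,\xi})\|\ge(1-\varepsilon')\big(|a\mp1|-\varepsilon'\big)\qquad\text{on }\Omega_\pm .
$$

Therefore

$$
\frac1{|J|}\int_J\|\widehat{\mathcal G}(v_{s,\xi})-\mathcal G(v_{s,\xi})\|\ge1-4\varepsilon'-\frac{C_2K2^{-n}}{|J|}. \tag{10}
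$$

If $K\le2^{n/3}$ and $|J|\ge2^{-n/3}$, the right side is at least $1-5\varepsilon'$ for large $n$. Averaging over $u_0$ leaves at least $(1-\varepsilon')(1-5\varepsilon')\ge1-\varepsilon$.

Choose $c$ so that $e^{cT}\le2^{n/3}$ for large $T$. Segments in the $\xi$-direction prove Theorem 2. Segments in the $s$-direction prove the first assertion of Theorem 3. Each step of an accurate schedule must then meet $[\varepsilon,1-\varepsilon]$ in length less than $e^{-cT}$, so $N\ge e^{cT}/2$.

**Step 4. Shifted inputs.** For part 2 of Theorem 6, take $u_0\equiv1$ and

$$
n=\big\lfloor\min\{\varepsilon'T,\log(1/\theta)\}/C\big\rfloor .
$$

The inputs are bounded independently of $n$. Condition on $\zeta$. Since $|\zeta|\le e^{-Cn}$, part 3 of Theorem 11 still applies, and Steps 1–3 give (10) for the shifted inputs. After decreasing $c$, we have $2^{n/3}\ge\min\{e^T,1/\theta\}^c$ whenever the minimum is large. Averaging over $\zeta$ proves the claim. ∎

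### C.2 Proof of the Upper Bound in Theorem 6

The constant $2e^T$ is achieved by $\mathcal G$ itself. For the other constant, let $\widetilde{\mathcal G}$ clip both input components to $[-A-1,A+1]$ and then apply $\mathcal G$. This map preserves order and agrees with $\mathcal G$ on the support of $\nu^\theta$. By comparison, its values are bounded by $B=A+2$. For $r>0$, define

$$
\mathcal G_r(v)=\frac1{2r}\int_{-r}^r\widetilde{\mathcal G}(v+a\mathbf 1)\,da .
$$

If $\|v'-v\|_\infty\le h$, then

$$
\mathcal G_r(v')\le\mathcal G_r(v+h\mathbf 1)\le\mathcal G_r(v)+Bh/r .
$$

By symmetry, $\mathcal G_r$ is $(B/r)$-Lipschitz.

Fix $v$ and $(t,x)$. The function $g(\zeta)=\widetilde{\mathcal G}(v+\zeta\mathbf 1)(t,x)$ is nondecreasing, with values in $[-B,B]$. Its moving average $g_r$ satisfies

$$
|g_r(\zeta)-g(\zeta)|\le g(\zeta+r)-g(\zeta-r).
$$

The right side is at most $2B$, and its integral over $\mathbb R$ is at most $4Br$. Hence $\mathbb E_\zeta|g_r-g|^2\le4B^2r/\theta$.

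Take $r=\varepsilon^2\theta/(4B^2)$ and average over $v$ and $(t,x)$. Jensen's inequality gives $\operatorname{err}(\mathcal G_r;\nu^\theta)\le\varepsilon$, with Lipschitz constant $4B^3\varepsilon^{-2}\theta^{-1}$. ∎
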